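\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{How Accurate Can a Poll Be When Its Distortion Is Unknown?\\ (Clean Sensing: the Exact Minimax Mean-Squared Error and the Optimal Sensing Strategies)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
More data cannot repair a distorted poll, and cleaner data cost more. For known distortions, Xu, Lai and Khajehnejad found the division of a budget among heterogeneous data sources that minimizes the Cram\'er-Rao bound. Two questions remain: 1) what accuracy is possible when only a cost-dependent bound on the distortion is known? and 2) can one gain by processing a mixture of cheap and clean samples nonlinearly? We determine the local asymptotic minimax mean-squared error, with its exact constant, over all non-sequential strategies and all estimators. We assume regular models in which the price of Fisher information at distortion $\delta$ varies regularly like $\delta^{-\gamma}$, with $0\le\gamma\le1$. The formula of Xu, Lai and Khajehnejad is a special case with $\gamma=0$, and their model of distorted polls has $\gamma=1$. One cost per source is optimal throughout this range. For $\gamma>0$, the classical theory of linear estimation determines the risk only within a factor $1.25$, even for Gaussian data.

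As a byproduct, we show that central finite differences are exactly minimax among all estimators of a derivative from noisy function values. We also bound the gain from sequential sampling. It vanishes to first order when $\gamma=0$, and for every $\gamma$ when the distortions are random and bounded in mean square.
\end{abstract}

Keywords: clean sensing, minimax risk, Cram\'er-Rao bound, van Trees inequality, polling, heterogeneous data.

\section{Introduction}

Surveys, sensors and simulations all offer accuracy at a price. Spending more on one observation makes it less noisy and less distorted, and leaves less for the others. Xu, Lai and Khajehnejad \cite{XLK} call the resulting design problem \emph{clean sensing}. They consider $K$ independent sources, where a sample of cost $c$ from source $k$ has Fisher information $F^k(c)$ about a parameter $\theta_k$. Their main result \cite[Theorem 5.1]{XLK} says that, for a large budget $C$, the least Cram\'er-Rao bound for estimating $T(\theta)$ is asymptotic to
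\begin{equation}\label{eq:old}
\frac1C\Big(\sum_{k=1}^K\alpha_k\sqrt{p_k^*}\Big)^2,\qquad
\alpha_k=\Big|\frac{\partial T}{\partial\theta_k}\Big|,\qquad p_k^*=\min_c\frac{c}{F^k(c)}.
\end{equation}

This presumes that $\theta$ determines the law of each sample. A pollster would have to know exactly how often respondents misreport their votes. For distortions that are left uncorrected, \cite[Theorem 7.3]{XLK} tunes the plain average with one cost per source, but gives no lower bound for other procedures.

What is the least possible error when the distortion is only known to be bounded? There is a reason to doubt that averaging is the answer. A small part of the budget, spent on cheap samples, confines the parameter to an interval, and a bounded parameter is best estimated by a nonlinear rule.

In this paper, we show that this gain never repays its cost, over the whole range between the two theorems of \cite{XLK}. Let $p_k(\delta)$ be the least cost per unit of Fisher information among samples with distortion at most $\delta$. Suppose that the fastest growing $p_k$ varies like $\delta^{-\gamma}$ as $\delta\to0$, with $0\le\gamma\le1$, and let $\eps_k$ solve $C\eps_k^2=p_k(\eps_k)$. We prove that the minimax mean-squared error is asymptotic to
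\begin{equation}\label{eq:new}
M_\gamma\Big(\sum_{k=1}^K\alpha_k\eps_k\Big)^2,\qquad M_\gamma=\inf_{d>0}\,(d^2+d^{-\gamma}),
\end{equation}
and we give a strategy attaining it. Without unknown distortion, $\eps_k=\sqrt{p_k^*/C}$ and $M_0=1$, so (\ref{eq:new}) becomes (\ref{eq:old}). The main work is the lower bound for $\gamma>0$, where bias and noise have the same order.

Section \ref{sec:formulation} sets up the model, and Section \ref{sec:related} reviews earlier work. Section \ref{sec:main} proves (\ref{eq:new}). Section \ref{sec:gauss} gives a finite-budget version for Gaussian data, and Section \ref{sec:poll} treats polling. Section \ref{sec:seq} considers sequential strategies and random distortions. An elementary inequality is verified in the Appendix.

\section{Problem Formulation}\label{sec:formulation}

For each source $k$ and cost $c>0$ we are given densities $f^k(\cdot\,;\vt,c)$, with $\vt$ in an interval. Samples are independent, and a sample of cost $c$ from source $k$ has density
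\begin{equation}\label{eq:model}
f^k(\cdot\,;\theta_k+b_k(c),c),\qquad |b_k(c)|\le\delta_k(c).
\end{equation}
The bound $\delta_k$ is a known Borel function. The distortion $b_k$ is an unknown Borel function that keeps $\theta_k+b_k(c)$ in the parameter interval. The model of \cite[Theorem 5.1]{XLK} is $\delta_k\equiv0$.

As in that theorem, we optimize near a reference point $\theta^0$, which we take to be interior. The target $T$ is continuously differentiable near $\theta^0$, with $\alpha_k=|\partial T(\theta^0)/\partial\theta_k|>0$. We write $F^k(c)\in(0,\infty)$ for the Fisher information at $\theta_k^0$, and define the \emph{price}
$$p_k(\delta)=\inf\{c/F^k(c):\ \delta_k(c)\le\delta\}.$$

A \emph{strategy} specifies the number $m_k$ of samples from each source and the cost of every sample, with total cost at most $C$. Following \cite{XLK}, it is chosen before sampling; we allow it to be chosen at random. The local minimax risk is
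$$R(C,\eta)=\inf_{\text{strategy},\ \hat T}\ \sup_{\|\theta-\theta^0\|_\infty\le\eta}\ \sup_{b}\ E\big(\hat T-T(\theta)\big)^2,$$
where $\hat T$ ranges over all estimators. We write $R\preceq g$ if $\lim_{\eta\to0}\limsup_{C\to\infty}R(C,\eta)/g(C)\le1$, and $R\succeq g$ if $\lim_{\eta\to0}\liminf_{C\to\infty}R(C,\eta)/g(C)\ge1$. If both hold, we write $R\simeq g$. These symbols hide no constants.

We impose three conditions on each source.
\begin{enumerate}
\item On a neighborhood of $\theta_k^0$ that does not depend on $c$, the density $f_\vt=f^k(\cdot\,;\vt,c)$ is positive and continuously differentiable in $\vt$, and its score $S_\vt$ satisfies $E_\vt S_\vt=0$. As $\vt_0,\vt_1,\vt_2\to\theta_k^0$, uniformly in $c$,
\begin{align*}
\Var_{\vt_1}S_{\vt_0}&=(1+o(1))F^k(c),\\
E_{\vt_1}S_{\vt_0}-E_{\vt_2}S_{\vt_0}&=(1+o(1))F^k(c)(\vt_1-\vt_2),\\
\log E_{\vt_0}(f_{\vt_1}/f_{\vt_0})^2&=(1+o(1))F^k(c)(\vt_1-\vt_0)^2.
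\end{align*}
\item The price is positive and finite for small $\delta>0$, and varies regularly: for some $\gamma_k\ge0$ and every $d>0$, $p_k(d\delta)/p_k(\delta)\to d^{-\gamma_k}$ as $\delta\to0$.
\item There are costs $\bar c_k=\bar c_k(\delta)$ with $\delta_k(\bar c_k)\le\delta$, $\bar c_k/F^k(\bar c_k)=(1+o(1))p_k(\delta)$ and $\delta^2F^k(\bar c_k)\to0$ as $\delta\to0$.
\end{enumerate}
Condition 1 holds for the Gaussian and binary models of Sections \ref{sec:gauss} and \ref{sec:poll}. Condition 3 serves only to round the sample sizes. Given Condition 2, it is automatic if $F^k$ is bounded. It is also automatic if $\delta_k\equiv0$: take a minimizer of $c/F^k(c)$, or move slowly along a minimizing sequence.

\section{Related Works}\label{sec:related}

The allocation behind (\ref{eq:old}) descends from Neyman's \cite{Neyman}. In \cite{DH}, the authors characterize designs that minimize the Cram\'er-Rao bound for more general information matrices. In \cite{LZ}, such bounds are attained by sequential selection from finitely many experiments. In \cite{HSK}, the authors find the leading minimax constant under a budget, for sources with fixed costs and known group compositions. The risks in these works have order $1/C$. Our setting differs in two respects: 1) the bias is unknown and cannot be removed by reweighting; 2) the optimal cost per sample may grow with the budget, which changes the rate.

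For a fixed strategy and Gaussian noise, (\ref{eq:model}) is an approximately linear model in the sense of Sacks and Ylvisaker \cite{SY}, who found the best linear estimator. Sacks and Strawderman \cite{SS} showed that nonlinear estimators can improve on linear minimax ones. Building on Ibragimov and Khas'minskii \cite{IK}, Donoho \cite{Donoho} proved that, for a linear functional on a convex set in Gaussian noise, the improvement over affine estimators is at most a factor $1.25$. Closest to our work is that of Lam, Li and Zhang \cite{LLZ}, who also optimize the design, in a derivative estimation problem with $K=\gamma=1$. They obtain the exact risk among linear estimators, and a bound within a constant factor for all estimators. Compared with these results, we show that the factor is exactly $1$ once the strategy is optimized.

Our lower bound is a covariance inequality of the general type in \cite{WW}. It combines a derivative, as in the van Trees inequality \cite{GL}, with a finite difference, as in the Bobrovsky-Zakai bound \cite{BZ}. Such combinations have been used before, for example in \cite{BV}; see \cite{Young} for another recent refinement of the van Trees inequality. Our contribution is a prior and a test function that give equality at the optimal strategy and at least as large a bound at every other strategy.

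\section{Optimal Sensing Strategy for Independent Data Sources with Unknown Distortions}\label{sec:main}

Throughout, let
$$\gamma=\max_k\gamma_k,\qquad \kappa=\frac\gamma2,\qquad \eps_k=\inf\{\delta>0:p_k(\delta)\le C\delta^2\},\qquad W=\sum_{k=1}^K\alpha_k\eps_k.$$
For $\gamma>0$ the infimum in (\ref{eq:new}) is attained at $d_\gamma=\kappa^{1/(2+\gamma)}$, and $M_\gamma=d_\gamma^2(1+1/\kappa)$.

\begin{theorem}\label{thm:main}
Suppose that Conditions 1--3 hold and $\gamma\le1$. Then
$$R\simeq M_\gamma\Big(\sum_{k=1}^K\alpha_k\eps_k\Big)^2.$$
This risk is attained by spending the same cost $c_k^*$ on each of $m_k^*$ samples from source $k$, where
\begin{equation}\label{eq:strategy}
c_k^*=\bar c_k(d\eps_k),\qquad m_k^*=\Big\lceil\frac{\alpha_k\eps_k}{W}\cdot\frac{C-\sum_jc_j^*}{c_k^*}\Big\rceil.
\end{equation}
Here $d=d_\gamma$ if $\gamma>0$, and $d$ tends to $0$ sufficiently slowly if $\gamma=0$.
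\end{theorem}

The restriction $\gamma\le1$ enters only through the following lemma, which is proved in the Appendix. For $0<\nu<1$, put
$$x_\nu=\log\frac{1+\nu}{1-\nu},\qquad G(h,\ell,\nu)=1-2(\nu\ell+h)+\nu\ell^2+(3\nu-\nu^3)\ell h.$$

\begin{lemma}\label{lem:cert}
Let $0<\kappa\le\frac12$, $L\ge0$, $z=\kappa(L-1)$ and $J=L^{2\kappa}$. There are $h\in[-\kappa,\frac14]$, $\ell\in[0,1]$ and $\nu\in(0,1)$, Borel in $L$, such that
\begin{equation}\label{eq:cert}
h+\ell x_\nu\le z,\qquad J\,G(h,\ell,\nu)+\tfrac32\kappa\big(e^{Jh^2/\kappa}-1\big)\le1,
\end{equation}
and such that $(h,\ell,x_\nu)=(0,1,z)$ whenever $z>5/2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Changing the signs of coordinates, we may assume $\partial T(\theta^0)/\partial\theta_k=\alpha_k$.

\medskip\noindent\textbf{Step 1: scales.}
Since $p_k$ is non-increasing and regularly varying, we have $\eps_k\to0$ and $p_k(\eps_k)=(1+o(1))C\eps_k^2$. Also $\log p_k(\delta)/\log\delta\to-\gamma_k$, so $\eps_k=C^{-1/(2+\gamma_k)+o(1)}$. Call source $k$ \emph{leading} if $\gamma_k=\gamma$. The other sources contribute $o(W)$ to $W$.

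For a leading source, the non-decreasing functions $d\mapsto C\eps_k^2/p_k(d\eps_k)$ converge pointwise to $d^\gamma$. Hence, for every fixed $D$,
\begin{equation}\label{eq:uniform}
\frac{C\eps_k^2F^k(c)}{c}\le\Big(\frac{\delta_k(c)}{\eps_k}\Big)^{\gamma}+o(1)
\quad\text{uniformly over }\{c:\delta_k(c)\le D\eps_k\},
\end{equation}
with the convention $0^0=1$.

\medskip\noindent\textbf{Step 2: the upper bound.}
Fix $d>0$, use (\ref{eq:strategy}), and write $F_k=F^k(c_k^*)$. Conditions 2 and 3 give $c_k^*/F_k=(1+o(1))C\eps_k^2d^{-\gamma_k}$ and $\eps_k^2F_k\to0$. Thus $c_k^*=o(C)$. The strategy costs at most $C$, and
\begin{equation}\label{eq:variance}
\sum_k\frac{\alpha_k^2}{m_k^*F_k}\le(1+o(1))\,W\sum_k\alpha_k\eps_kd^{-\gamma_k}=(1+o(1))\,d^{-\gamma}W^2.
\end{equation}

Let $Y_k$ be the average of $S_{\theta_k^0}/F_k$ over the samples from source $k$, and let $\mu_k(\vt)=E_\vt Y_k$. By Condition 1 and the smoothness of $T$, there is $\omega=\omega(\eta)\to0$, independent of $C$, with the following properties within distance $2\eta$ of $\theta^0$. The functions $\mu_k(\vt)-\vt$ and $T(\theta)-\sum_k\alpha_k\theta_k$ are $\omega$-Lipschitz, and $\Var Y_k\le(1+\omega)/(m_k^*F_k)$. Extend these functions to the whole space with the same Lipschitz constant, and redefine $\mu_k$ and $T$ accordingly. For $\omega\le1/2$ each $\mu_k$ is invertible. Set $\hat\theta_k=\mu_k^{-1}(Y_k)$ and $\hat T=T(\hat\theta)$.

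Write $b_k=b_k(c_k^*)$, so that $|b_k|\le d\eps_k\le\eta$ for large $C$. The variables $Z_k=Y_k-\mu_k(\theta_k+b_k)$ are independent and centered, and $|\hat\theta_k-\theta_k-b_k-Z_k|\le2\omega|Z_k|$. Therefore
$$\hat T-T(\theta)=\sum_k\alpha_k(b_k+Z_k)+O(\omega)\sum_k\alpha_k(|b_k|+|Z_k|).$$
By (\ref{eq:variance}), the mean-squared error is at most $(1+O(\omega)+o(1))(d^2+d^{-\gamma})W^2$. The stated choice of $d$ gives $R\preceq M_\gamma W^2$. Steps 1 and 2 are valid for every $\gamma\ge0$.

\medskip\noindent\textbf{Step 3: a prior.}
For $\gamma=0$ the lower bound is part of Theorem \ref{thm:seq}, whose proof uses only Steps 1 and 2. So let $0<\kappa\le1/2$.

For real $x$ put $u=\tanh(x/2)$. Give $(x,s)\in\mathbb R\times\{-1,1\}$ the density
$$\lambda_s(x)=\lambda(x)\frac{1+su}{2},\qquad\lambda(x)=\frac{1-u^2}{4}.$$
Then $u$ is uniform on $(-1,1)$ and $E[s\mid x]=u$. Let $\varphi=\frac34(1-u^2)\lambda$. Since $u'=(1-u^2)/2$, we have
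\begin{equation}\label{eq:identities}
\frac{\lambda_s'}{\lambda_s}=\frac{s-3u}{2},\qquad\frac{s\varphi}{\lambda_s}=\frac32(s-u),\qquad\int\varphi\,dx=\frac12.
\end{equation}

For a leading source let $v_k=d_\gamma\eps_k/\kappa$. Given a cost $c$, take the triple $(h,\ell,\nu)$ of Lemma \ref{lem:cert} for $L=\delta_k(c)/(\kappa v_k)$, and put
$$a(x)=x-\ell\max\{-x_\nu,\min\{x,x_\nu\}\}.$$
Define the parameter and the distortion by
\begin{equation}\label{eq:prior}
\theta_k=\theta_k^0+v_k(x+\kappa s),\qquad\theta_k+b_k(c)=\theta_k^0+v_k\big(a(x)-sh\big).
\end{equation}
This is admissible, because $h+\kappa\ge0$ and (\ref{eq:cert}) give
$$|b_k(c)|\le v_k(\ell x_\nu+h+\kappa)\le v_k\kappa L=\delta_k(c).$$
For the other sources put $v_k=0$, $\theta_k=\theta_k^0$ and $b_k=0$. The prior does not depend on the strategy.

We use (\ref{eq:prior}) only for $|x|\le N$, where $N\ge3$ is fixed. On this range both quantities in (\ref{eq:prior}) tend to $\theta_k^0$ uniformly.

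Now fix a deterministic strategy. A sample with $z>N$ has $h=0$, and $a=0$ on $[-N,N]$, so its law does not depend on $(x,s)$. The same holds for samples from sources that are not leading. Index the remaining samples by $i$, with source $k_i$, cost $c_i$, and associated quantities $a_i,h_i,J_i,G_i$. Their values of $L$ are at most $1+N/\kappa$. By (\ref{eq:uniform}) and $d_\gamma^{2+\gamma}=\kappa$,
\begin{equation}\label{eq:weights}
w_i:=v_{k_i}^2F^{k_i}(c_i)\le\frac{c_i}{C}\cdot\frac{J_i+o(1)}{\kappa}.
\end{equation}
In particular, $\sum_iw_i$ is bounded uniformly over strategies.

\medskip\noindent\textbf{Step 4: a test function.}
Let $P_{x,s}$ be the joint density of the data. Let $P_{x,0}$ be the density obtained by putting $s=0$ on the right of the second formula in (\ref{eq:prior}). For almost every $x\in[-N,N]$ define
\begin{equation}\label{eq:psi}
\Psi=\frac{-\partial_x(\lambda_sP_{x,s})+s\varphi P_{x,0}}{\lambda_sP_{x,s}}
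=s-\partial_x\log P_{x,s}+\frac32(s-u)\Big(\frac{P_{x,0}}{P_{x,s}}-1\Big),
\end{equation}
where the second equality follows from (\ref{eq:identities}). Given $(x,s)$, the last two terms have mean zero. Since $|a_i'|\le1$ and $|h_i|\le1/2$, independence and Condition 1 give
\begin{align*}
E_{x,s}(\partial_x\log P_{x,s})^2&=\sum_iw_ia_i'^2+o(1),\\
E_{x,0}\,\partial_x\log P_{x,s}&=s\sum_iw_ia_i'h_i+o(1),\\
E_{x,s}(P_{x,0}/P_{x,s})^2&=\exp\Big(\sum_iw_ih_i^2\Big)+o(1),
\end{align*}
uniformly in $|x|\le N$ and in the strategy. Consequently $E_{x,s}\Psi^2=H(x,s)+o(1)$, where
$$H=1+\sum_iw_ia_i'^2-3(1-su)\sum_iw_ia_i'h_i+\frac94(1-su)^2\Big(e^{\sum_iw_ih_i^2}-1\Big).$$
By (\ref{eq:weights}), we can lower the $w_i$ in this formula by a total of $o(1)$ so that $w_i=\xi_iJ_i/\kappa$, with $\xi_i\ge0$ and $\sum_i\xi_i\le1$. This changes $H$ by $o(1)$.

The formula for $H$ makes sense for almost every real $x$, and $e^y-1\ge y$ shows that
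$$H\ge1+\sum_iw_i\big(a_i'-\tfrac32(1-su)h_i\big)^2\ge0.$$
We may therefore bound its integral over $|x|\le N$ by its integral over the whole prior. We have
$$E[1-su\mid x]=E[(1-su)^2\mid x]=1-u^2,\qquad a'=1-\ell\,\mathbf 1\{|u|<\nu\}.$$
As $u$ is uniform, $E[a'^2-3h(1-u^2)a']=G(h,\ell,\nu)$ and $E[1-u^2]=2/3$. Convexity of the exponential and Lemma \ref{lem:cert} now yield
\begin{align}
EH&=1+\sum_iw_iG_i+\frac32\Big(e^{\sum_i\xi_iJ_ih_i^2/\kappa}-1\Big)\nonumber\\
&\le1+\frac1\kappa\sum_i\xi_i\Big[J_iG_i+\frac32\kappa\big(e^{J_ih_i^2/\kappa}-1\big)\Big]\le1+\frac1\kappa.\label{eq:EH}
\end{align}

\medskip\noindent\textbf{Step 5: the lower bound.}
Let $\chi(x)=(1-|x|/N)_+$. Put $\Psi_N=\chi\Psi-\chi'$ for $|x|\le N$, and $\Psi_N=0$ otherwise. Then
$$\Psi_N\lambda_sP_{x,s}=-\partial_x(\chi\lambda_sP_{x,s})+s\chi\varphi P_{x,0}.$$
For fixed data, the first term integrates to zero over $x$, and the second sums to zero over $s$. Thus $E[g\Psi_N]=0$ for every bounded function $g$ of the data. Integration by parts gives
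$$E[(x+\kappa s)\Psi_N]=\int\chi\lambda\,dx+2\kappa\int\chi\varphi\,dx.$$
By the Cauchy-Schwarz inequality and (\ref{eq:EH}),
\begin{equation}\label{eq:bayes}
E\big[(g-x-\kappa s)^2;\,|x|\le N\big]\ge\left(\frac{\int\chi\lambda+2\kappa\int\chi\varphi}{\sqrt{1+1/\kappa}+1/N+o(1)}\right)^2.
\end{equation}
This bound is uniform over deterministic strategies, so it also holds for random ones. As $C\to\infty$ and then $N\to\infty$, its right side tends to $(1+\kappa)^2/(1+1/\kappa)=\kappa(1+\kappa)$.

Finally, let $V=\sum_k\alpha_kv_k=(1+o(1))d_\gamma W/\kappa$. On $|x|\le N$ we have $T(\theta)=T(\theta^0)+V(x+\kappa s+o(1))$. Apply (\ref{eq:bayes}) to $(\hat T-T(\theta^0))/V$, truncated to $[-N-1,N+1]$. We obtain
$$R\succeq\kappa(1+\kappa)\,d_\gamma^2W^2/\kappa^2=M_\gamma W^2.\qedhere$$
\end{proof}

The theorem assigns to source $k$ a share of the budget proportional to $\alpha_k\eps_k$. Sources whose price has a smaller exponent receive a vanishing share. At the optimum, the worst-case squared bias is $\gamma/2$ times the variance, and nothing is gained to first order by using several costs within a source.

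If $\delta_k\equiv0$ and $p_k^*>0$, we recover the value (\ref{eq:old}) and the allocation of \cite[Theorem 5.1]{XLK}. The original statement about Cram\'er-Rao bounds, for arbitrary positive functions $F^k$, follows by taking a linear target and Gaussian samples of variance $1/F^k(c)$. In that model the Cram\'er-Rao bound of each strategy is attained.

\section{Clean Sensing of Gaussian Random Variables at a Finite Budget}\label{sec:gauss}

For Gaussian samples with mean $\vt$, the three relations in Condition 1 are exact. The lower bound then requires no limit in $C$. Since the prior depends on a sample's cost only through its distortion bound, we index the distortion by that bound.

\begin{theorem}\label{thm:gauss}
Let $0<\gamma\le1$, $A_k>0$ and $T(\theta)=\sum_k\alpha_k\theta_k$ for $\theta\in\mathbb R^K$. Suppose that we observe finitely many independent variables $X_i\sim\mathcal N(\theta_{k_i}+b_{k_i}(\delta_i),1/F_i)$, where the unknown functions satisfy $|b_k(\delta)|\le\delta$, and where $\sum_iA_{k_i}F_i\delta_i^{-\gamma}\le C$. With $\eps_k=(A_k/C)^{1/(2+\gamma)}$, every estimator satisfies
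$$\sup_{\theta,b}E(\hat T-T(\theta))^2\ge M_\gamma W^2.$$
Equality holds for the precision-weighted averages if all samples from source $k$ have $\delta_i=d_\gamma\eps_k$ and together contribute $C\alpha_k\eps_k/W$ to the constraint.
\end{theorem}

\begin{proof}
In Step 3 we now have $w_i=\xi_iJ_i/\kappa$ exactly, with $\xi_i=A_{k_i}F_i\delta_i^{-\gamma}/C$. Steps 4 and 5 hold without their $o(1)$ terms, and we let $N\to\infty$. For the last assertion, the worst-case bias is $d_\gamma W$ and the variance is $d_\gamma^{-\gamma}W^2$.
\end{proof}

The hypothesis covers every strategy of cost at most $C$ whenever $c/F^k(c)\ge A_k\delta_k(c)^{-\gamma}$ for all $c$. Optimality of averaging does require some restriction on the price. Suppose that a noiseless reading with bounded distortion is free, and that all other samples are undistorted. We then face a normal mean known to lie in an interval, for which linear estimators are not minimax \cite{IK}.

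As an example, consider the problem of \cite{LLZ}. We choose points $t_1,\dots,t_n$, observe $\phi(t_j)$ with independent centered errors of variance at most $\sigma^2$, and estimate $\phi'(0)$. It is known that $\phi''(0)$ exists and that
$$|\phi(t)-\phi(0)-\phi'(0)t-\phi''(0)t^2/2|\le B|t|^3/6.$$
Take Gaussian errors and $\phi(t)=t\,(\theta+b(Bt^2/6))$. We may take $b=0$ near $0$, since only its values at the design points matter. Observations at $t_j=0$ are pure noise. Dividing the others by $t_j$ gives the model of Theorem \ref{thm:gauss}, with
$$F_j=t_j^2/\sigma^2,\qquad\delta_j=Bt_j^2/6,\qquad\gamma=1,\qquad A_1=B\sigma^2/6,\qquad C=n.$$
Since $M_1=3\cdot2^{-2/3}$, every choice of points and every estimator has worst-case risk at least
$$\Big(\frac{3B^2\sigma^4}{16}\Big)^{1/3}n^{-2/3}.$$
For even $n$ this equals the worst-case risk of the tuned central difference \cite[Theorem 1]{LLZ}. That estimator is therefore exactly minimax among all estimators, which closes the gap left by \cite[Theorem 4]{LLZ}.

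\section{Clean Sensing for Opinion Polls with Unknown Misreporting}\label{sec:poll}

We use the polling model of \cite[Section 7]{XLK}. Group $k$ forms a fraction $\alpha_k$ of the electorate, a fraction $\theta_k$ of it supports a given candidate, and $T=\sum_k\alpha_k\theta_k$. At cost $c$, a supporter is recorded wrongly with probability $\beta_k(c)$, and an opponent with probability $\tilde\beta_k(c)$. The recorded answer is Bernoulli with mean $\theta_k+b_k(c)$, where
$$b_k(c)=\tilde\beta_k(c)(1-\theta_k)-\beta_k(c)\theta_k.$$
Let $0<\theta_k^0<1$ and $\sigma_k^2=\theta_k^0(1-\theta_k^0)$.

\begin{theorem}\label{thm:poll}
Suppose that the error probabilities are unknown, subject only to $|b_k(c)|\le B_kc^{-r}$, where $B_k>0$ and $r\ge1$. Then
$$R\simeq M_{1/r}\Big(\sum_{k=1}^K\alpha_k(B_k\sigma_k^{2r})^{1/(2r+1)}\Big)^2C^{-2r/(2r+1)},$$
and plain averaging with the strategy (\ref{eq:strategy}) attains this risk.
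\end{theorem}

\begin{proof}
Every mean in $[0,1]$ arises from some pair of error probabilities, so this is model (\ref{eq:model}) with $F^k=\sigma_k^{-2}$. With $F_\vt=1/(\vt(1-\vt))$, the three left sides in Condition 1 are
$$F_{\vt_0}^2/F_{\vt_1},\qquad F_{\vt_0}(\vt_1-\vt_2),\qquad\log\big(1+F_{\vt_0}(\vt_1-\vt_0)^2\big),$$
so that condition holds. The price is $p_k(\delta)=\sigma_k^2(B_k/\delta)^{1/r}$, and $F^k$ is bounded. Theorem \ref{thm:main} applies with $\gamma=1/r$ and $\eps_k^{2r+1}=B_k\sigma_k^{2r}C^{-r}$. In Step 2 we have $\mu_k(\vt)=\vt-\theta_k^0$, so $\hat\theta_k$ is the sample mean.
\end{proof}

For $r=1$, the decay considered in \cite[Theorem 7.3]{XLK}, this reads
$$R\simeq\frac{3}{2^{2/3}}\Big(\sum_k\alpha_k(B_k\sigma_k^2)^{1/3}\Big)^2C^{-2/3},\qquad c_k^*=\Big(\frac{2B_k^2C}{\sigma_k^2}\Big)^{1/3}.$$
The constant stated there for plain averaging is $2$. It corresponds to $d=1$ in $d^2+d^{-1}$, whereas the minimum is $3\cdot2^{-2/3}\approx1.89$. Theorem \ref{thm:poll} shows that this smaller value cannot be improved by any other estimator or any mixture of interview costs.

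\section{Lower Bounds for Sequential Strategies and Random Distortions}\label{sec:seq}

A \emph{sequential} strategy chooses each source and cost, or stops, after seeing the earlier samples. We require that it spend at most $C$ on every path, and that its number of samples be bounded. Let $R_{\rm seq}$ be the corresponding local minimax risk.

We also consider random distortions, a possibility raised in \cite[Section 7.4]{XLK}. Here the functions $b_k$ are drawn once, from an unknown joint law with $E\,b_k(c)^2\le\delta_k(c)^2$. To keep the problem local, we also require $|b_k(c)|\le\eta$. The risk is averaged over this draw and maximized over its law.

The next proof applies the van Trees inequality along the hardest direction of the linear theory \cite{Donoho}. Part (ii) uses the familiar fact that Gaussian priors are least favorable under a second-moment constraint.

\begin{theorem}\label{thm:seq}
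Suppose that Conditions 1--3 hold, with any $\gamma\ge0$.
\begin{enumerate}
\item[(i)] We have $R_{\rm seq}\le R\preceq M_\gamma W^2$ and $R_{\rm seq}\succeq\dfrac{1+\kappa}{1+\pi^2\kappa}\,M_\gamma W^2$.
\item[(ii)] For random distortions, the sequential and non-sequential minimax risks are both $\simeq M_\gamma W^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
Step 2 gives the upper bounds. For (ii), apply it conditionally on $b$, and note that $E(\sum_k\alpha_k|b_k|)^2\le d^2W^2$ by Minkowski's inequality.

For the lower bounds fix $t>0$. Let $v_k=t\eps_k$ for leading sources and $v_k=0$ otherwise. Put
$$\theta_k=\theta_k^0+v_ky,\qquad b_k(c)=-\tilde y\min\{\delta_k(c),v_k\}.$$
In (i), let $\tilde y=y$ have density $\cos^2(\pi y/2)$ on $[-1,1]$, whose Fisher information is $I=\pi^2$. In (ii), let $y$ and $\tilde y$ be independent, with smooth compactly supported densities and $E\tilde y^2\le1$. The distortion constraint then holds conditionally on $\theta$. Taking $y$ widely spread and $\tilde y$ nearly standard normal makes the sum $I$ of their Fisher informations arbitrarily close to $1$.

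When $y$ and $\tilde y$ increase together at unit speed, $\theta_k+b_k(c)$ moves at speed $(v_k-\delta_k(c))_+$. The score of the data in this direction is a sum of martingale differences. By Condition 1 and (\ref{eq:uniform}), its second moment is at most
$$(1+o(1))\,C\sup_{k,c}\frac{(v_k-\delta_k(c))_+^2F^k(c)}{c}\le\tau+o(1),\qquad\tau=\sup_{0\le d\le t}(t-d)^2d^\gamma.$$
The joint score of prior and data thus has second moment at most $I+\tau+o(1)$. By integration by parts, its inner product with $\hat T-T(\theta)$ is the mean derivative of $T$ in this direction, namely $(1+o(1))tW$. The Cauchy-Schwarz inequality bounds the Bayes risk below by $(1-o(1))\,t^2W^2/(I+\tau)$.

If $\gamma=0$, then $\tau=t^2$ and we let $t\to\infty$. If $\gamma>0$, take $t=d_\gamma(1+1/\kappa)$. The supremum is then attained at $d=d_\gamma$, so $\tau=1/\kappa$ and
$$\frac{t^2}{I+\tau}=\frac{1+\kappa}{1+I\kappa}\,M_\gamma.\qedhere$$
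\end{proof}

For distortions with the hard bound (\ref{eq:model}), we have not determined the exact constant when $\gamma>1$, or when $\gamma>0$ and sampling is sequential. In these cases part (i) gives the rate and explicit bounds on the constant.

\section{Appendix: Derivation of Lemma \ref{lem:cert}}

Let $\psi(\rho)=(e^\rho-1)/\rho$, with $\psi(0)=1$. This function is increasing and convex, $\psi(\rho)\le1+0.6\rho$ on $[0,\frac12]$, and $\psi'(1)=1$. The second inequality in (\ref{eq:cert}) says that $JQ\le1$, where
$$Q=G(h,\ell,\nu)+\tfrac32h^2\psi(Jh^2/\kappa).$$
Put $r=1/(2\kappa)\ge1$. Then $L=1+2rz$ and $J=L^{1/r}$, and $J\le1+2z$ for $z\ge0$.

\medskip\noindent\textbf{Case a): $L\le1$.}
Take $h=z$ and $\ell=0$, with any $\nu$. The argument of $\psi$ is at most $\kappa\le\frac12$. Since $z\le0$, we get $Q\le1-2z+2z^2\le e^{-2z}$. Also $J\le e^{2z}$.

\medskip\noindent\textbf{Case b): $z>5/2$ or $L>11$.}
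Take $(h,\ell,x_\nu)=(0,1,z)$, so that $Q=1-\nu=2/(1+e^z)$. If $z>5/2$, then $e^z\ge1+4z$, and $Q\le1/(1+2z)$. If $L>11$, then $\log L\le(L-1)/4$. Hence $J\le e^{z/2}$ and $JQ\le1/\cosh(z/2)\le1$.

\medskip\noindent\textbf{Case c): $r=1$ and $0<z\le5/2$.}
Here $J=1+2z$. Choose the triple from the following table.
$$\begin{array}{c|ccc}
z&h&\ell&\nu\\\hline
(0,\,1/4]&z&0&1/2\\
(1/4,\,5/4]&1/4&(z-h)/1.95&3/4\\
(5/4,\,5/2]&1/6&(z-h)/2.6&6/7
\end{array}$$
The first inequality in (\ref{eq:cert}) holds because $\log7<1.95$ and $\log13<2.6$. In each row $2Jh^2\le\frac12$, so the linear bound on $\psi$ applies.

In the first row, $JQ\le(1+2z)(1-2z+2z^2)=1-2z^2+4z^3\le1$.

In the second row, $0\le\ell\le0.513$ and, rounding coefficients upward,
$$JQ\le(1.5+3.9\ell)(0.605-1.015\ell+0.75\ell^2).$$
This cubic has a positive leading coefficient, and its local maximum is at $\ell=0.228\ldots$. Its values there and at $\ell=0.513$ are both below $0.99$.

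In the third row, $0.416\le\ell\le0.9$ and
$$JQ\le(\tfrac43+5.2\ell)(0.711-1.383\ell+0.858\ell^2).$$
The local maximum is at $\ell=0.195\ldots$, outside the interval. The values at the two endpoints are below $0.994$ and $0.97$.

\medskip\noindent\textbf{Case d): $1<r\le2$ and $0<z\le5/2$.}
Use the same table, keep $z$ fixed, and write $J_1=1+2z$. The argument of $\psi$ is at most $2rJ_1h^2\le1$. Since $\psi'\le1$ on $[0,1]$, $Q$ exceeds its value at $r=1$ by at most $3(r-1)h^4J_1$. On the other hand, $\log L\ge2(L-1)/(L+1)$ gives
$$\frac{\partial}{\partial r}\frac1J=\frac{1}{Jr^2}\Big(\log L-\frac{L-1}{L}\Big)\ge\frac{4z^2}{JL(L+1)}\ge\frac{2z^2}{J_1^2(1+4z)}.$$
Thus $Q\le1/J$ follows from Case c), provided that
$$3h^4(1+2z)^3(1+4z)/z^2\le2.$$
In the first row the left side increases with $z$ and is below $1.27$. In the other rows it is convex in $z$. Its endpoint values are at most $1.27$ and $1.93$ in the second row, and at most $0.39$ and $0.88$ in the third.

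\medskip\noindent\textbf{Case e): $r>2$ and $1<L\le11$.}
Let $(h,\ell,\nu)$ be the triple of Case d) for $r=2$ and the same $L$. It comes from the table at $z_2=(L-1)/4\le5/2$. Put $t=2/r\in(0,1)$ and use $(th,t\ell,\nu)$. Since $z=tz_2$, the first inequality in (\ref{eq:cert}) is preserved.

The argument of $\psi$ is now $4tL^{t/2}h^2$, which is at most its value at $t=1$. With $y=\frac12\log L$, we therefore have
$$Q\le1-U_1t+U_2t^2,\qquad U_1=2(\nu\ell+h),\qquad1-U_1+U_2\le e^{-y},$$
where $U_2$ does not depend on $t$ and the last inequality is Case d). As $1/J=e^{-ty}$, it suffices to prove
$$-U_1+U_2t\le\frac{e^{-ty}-1}{t}=-\int_0^ye^{-tq}\,dq\qquad(0<t\le1).$$
The left side is affine in $t$, the right side is concave, and the inequality holds at $t=1$. It remains to check the limit $t=0$, that is, $U_1\ge y=\frac12\log(1+4z_2)$.

In the first row, $U_1=2z_2\ge y$. For the other rows, the tangent at $z_2=3/4$ gives $y\le\frac13+\frac12z_2$. On each of these rows $U_1$ is affine in $z_2$, with slope greater than $\frac12$. At their left endpoints, $U_1=\frac12>\frac{11}{24}$ and $U_1>1.04>\frac{23}{24}$, respectively. Hence $U_1\ge y$.

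The five cases cover all $r\ge1$ and $L\ge0$. \qed

\end{document}
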